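\documentclass[conference, 9pt]{IEEEtran}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{tikz}
\usetikzlibrary{decorations.markings}
\tikzset{->-/.style={decoration={markings, mark=at position .5 with {\arrow{>}}}, postaction={decorate}}}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand\G{\mathcal G}
\newcommand\D{\mathcal D}
\newcommand\RR{\mathbb R}
\newcommand\ZZ{\mathbb Z}
\newcommand\E{\mathbb E}
\newcommand\eps{\varepsilon}
\DeclareMathOperator\sm{sm}
\DeclareMathOperator\KL{KL}
\DeclareMathOperator\Ent{Ent}
\DeclareMathOperator\MI{MI}

\title{Coutility, Depth and the Complexity of Open Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study when the compositional structure of an open game helps to compute an equilibrium.
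We consider sequential composites of $d$ stages, each containing any number of simultaneous decisions.
Every player acts in one stage, and her utility in $[0,1]$ is an arbitrary function of the past, her own move and the coutility of her stage.
If the coutility types have at most $2^w$ elements and the players have $N$ pure strategies in total, then a randomised algorithm finds an $\eps$-Nash equilibrium in time $\exp(O(wd^4\eps^{-4}\log^5(N/\eps)))$, times a polynomial in the input size.
Nothing is assumed about the forward types or about the influence of a player.
The algorithm searches a list of candidates that is built without knowing the continuation, and such lists can need $2^{\Omega(wd)}$ entries.
Without a bound on depth the problem is PPAD-hard for a constant $\eps$, even if the coutility types have three elements and all other types have polynomial size.
\end{abstract}

\section{Introduction}\label{sec:introduction}

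A compositional description can be valuable for two reasons: it makes a large system easier to write down, and it may make the system easier to analyse.
The \emph{open games} of Ghani, Hedges, Winschel and Zahn \cite{ghwz} bring the first benefit to game theory.
They leave the second as a programme.
Their paper ends by observing that the known hardness results usually concern games presented as a single block, and by proposing that a solver should use the way in which a game has been composed.
In this paper we show how this can be done, and where it stops working.

Experience with graphical models suggests that the easy diagrams should be the narrow ones.
For open games this is a poor guide.
We show that finding an approximate equilibrium is PPAD-hard, for a constant error, even when every boundary in the diagram carries only logarithmically many bits.

The wires of an open game have a direction, however.
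States travel forwards, and \emph{coutility} travels backwards to tell the players what has resulted from their choices.
Our main theorem is that in a shallow diagram only the backward wires are expensive.
Consider a sequence of $d$ stages of simultaneous play, in which each player acts once and has a utility in $[0,1]$ that depends on the state, her move and the coutility.
Suppose that each stage returns at most $w$ bits of coutility, and let $N$ be the sum over all players of their numbers of pure strategies.
Then an $\eps$-Nash equilibrium can be found by a randomised algorithm in time
\[ \exp\big(O(w\,d^4\,\eps^{-4}\log^5(N/\eps))\big), \]
times a polynomial in the size of the input.
This is quasi-polynomial whenever $w$, $d$ and $1/\eps$ are polylogarithmic.
The state may record the entire history, and one player may be able to change every payoff in the game.

The method solves the game while it is still open.
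In one pass from left to right it builds a list of strategy profiles, and for every continuation some member of the list is an approximate equilibrium.
We prove that such a list may need $2^{\Omega(wd)}$ entries.

The difficulty lies in sequential composition.
Since utilities depend on the whole past, the game has no small set of outcomes.
Moreover, a small change in the strategies of one stage can be magnified by a factor polynomial in $N$ in the next.
The early stages must therefore be described to a precision of $N^{-\Theta(d)}$, whereas sampling pays $\rho^{-2}$ in the exponent for precision $\rho$.
Our main tool is an operation on payoff forecasts, which we call a \emph{relay}.
It hardly changes a forecast, but it halves our uncertainty about it at a price that is the same at every scale.

The result has two kinds of predecessor.
Sampling gives a quasi-polynomial algorithm for a fixed number of players \cite{lmm}, but its extension to many players is exponential in their number \cite{bbp}.
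Algorithms for many players are known for simultaneous games in which they interact through an aggregate, under assumptions of symmetry or small influence \cite{km,dp,ckrw}.
We know of no earlier bound of the above kind for sequential composites.
The proof borrows several ideas.
That few players can be pivotal for a public signal goes back to \cite{flp,as}.
A relay is a regularised maximum entropy estimate \cite{dps}, and we describe it using the multiplicative weights argument of \cite{hr}.
Covering the iterates of a smoothing map at successive scales is a technique from the theory of exponential attractors \cite{emz}.
The hardness proof uses a planar embedding in the style of \cite{cd}, and reversible computation \cite{bennett} in the manner of \cite{rubinstein}.

Section \ref{sec:background} fixes notation.
Section \ref{sec:staged} defines staged open games and states the upper bounds, and Section \ref{sec:examples} gives examples.
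Relays are studied in Section \ref{sec:relays}.
We use them to construct a special equilibrium in Section \ref{sec:pivotal}, and to describe it briefly in Section \ref{sec:lists}.
Section \ref{sec:deep} proves the lower bounds, and Section \ref{sec:conclusion} discusses what remains open.

\section{Open games and soft maxima}\label{sec:background}

We recall from \cite{ghwz} that an open game $(X,R)\to(X',R')$ has a set $\Sigma$ of strategy profiles, a play function $\Sigma\times X\to X'$, a coplay function $\Sigma\times X\times R'\to R$, and a best response relation on $\Sigma$ for each state $x\in X$ and continuation $k:X'\to R'$.
The value of the coplay function is the coutility.
In a sequential composite, states are passed forwards by the play functions and coutilities backwards by the coplay functions.
Each component responds to the context obtained by fixing the strategies of the others.

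Throughout, $\|\cdot\|$ is the supremum norm.
We write $\Ent$, $\KL$ and $\MI$ for entropy, relative entropy and mutual information, in natural units \cite{ct}.
The \emph{distance} between two distributions is their total variation distance, and Pinsker's inequality says that $\KL$ is at least twice its square.
We also use Hoeffding's lemma \cite{hoeffding}: if $Z\in[0,1]$ then $\ln\E e^{uZ}\leq u\E Z+u^2/8$.

For $z\in\RR^m$, the \emph{soft maximum} $\sm(z)$ is the distribution proportional to $(e^{z_1},\ldots,e^{z_m})$.
It maximises $\langle\mu,z\rangle+\Ent(\mu)$ over all distributions $\mu$, so
\begin{equation}\label{eq:sm1}
\langle\sm(z),z\rangle\geq\max_j z_j-\ln m .
\end{equation}
We also have
\begin{equation}\label{eq:sm2}
\langle\sm(z)-\sm(z'),z-z'\rangle\geq\|\sm(z)-\sm(z')\|_1^2
\end{equation}
by Pinsker's inequality, because the left hand side is the sum of the two relative entropies.
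In particular $\|\sm(z)-\sm(z')\|_1\leq\|z-z'\|$.

\section{Staged open games}\label{sec:staged}

All types in this paper are finite and nonempty.

\begin{definition}
A \emph{stage} $(X,R)\to(X',R')$ is given by:
\begin{itemize}
\item A finite nonempty set $I$ of players
\item For each $i\in I$, a set $Y_i$ of moves and a nonempty set $\Sigma_i$ of \emph{pure strategies}, which are functions $X\to Y_i$
\item For each $i\in I$, a utility $u_i:X\times Y_i\times R\to[0,1]$
\item Functions $f:X\times Y\to X'$ and $g:X\times Y\times R'\to R$, where $Y=\prod_i Y_i$
\end{itemize}
It is the open game with strategy profiles $\prod_i\Sigma_i$, play function $f(x,s(x))$ and coplay function $g(x,s(x),r')$.
In a best response in the context $(x,k)$, each player maximises
\[ u_i\big(x,y_i,g(x,y,k(f(x,y)))\big),\qquad y=s(x), \]
over her own strategy, the other strategies being held fixed.
\end{definition}

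In diagrammatic form, a stage is a monoidal product of decisions followed by an arbitrary lens, with the state and the coutility copied to every decision:
\begin{center}\begin{tikzpicture}
\node (X) at (-1,1) {$X$}; \node (R) at (-1,-1) {$R$};
\node (X2) at (6,1) {$X'$}; \node (R2) at (6,-1) {$R'$};
\node [circle, scale=.5, fill=black] (a) at (0,1) {};
\node [circle, scale=.5, fill=black] (b) at (3.2,-1) {};
\node [draw, minimum height=1.2cm] (P) at (1.6,0) {$\bigotimes_i\D_i$};
\node [draw, minimum height=2.6cm, minimum width=1cm] (L) at (4.4,0) {$f,g$};
\coordinate (u) at (0,.3); \coordinate (v) at (0,-.3);
\draw [->-] (X) to (a); \draw [->-] (a) to (L.west |- a);
\draw [->-] (a) to [out=-60, in=180] (P);
\draw [->-] (P.east |- u) to node [above] {$Y$} (L.west |- u);
\draw [->-] (L.east |- X2) to (X2); \draw [->-] (R2) to (L.east |- R2);
\draw [->-] (L.west |- b) to (b); \draw [->-] (b) to (R);
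\draw [->-] (b) to [out=120, in=0] (P.east |- v);
\end{tikzpicture}\end{center}
The set $\Sigma_i$ expresses what player $i$ knows.
Typically it consists of all functions that factor through some observation of the state.
Her utility may depend on the parts of the state that she does not observe.

\begin{definition}
A \emph{staged open game} of \emph{depth} $d$ is a composite $\G=\G_d\circ\cdots\circ\G_1$ of stages $\G_t:(X_t,R_t)\to(X_{t+1},R_{t+1})$, with disjoint sets of players $I_t$.
Its \emph{coutility width} $w$ is the least positive integer with $|R_t|\leq2^w$ for all $t\leq d$.
Its \emph{state width} is $\max_t\log_2|X_t|$.
We write $N=\sum_i|\Sigma_i|$.
\end{definition}

Given a continuation $k$, an initial state $x_1$ and a pure profile $s$, the laws of composition determine the moves $y_t=(s_i(x_t))_{i\in I_t}$ and the values
\[ x_{t+1}=f_t(x_t,y_t),\quad r_{d+1}=k(x_{d+1}),\quad r_t=g_t(x_t,y_t,r_{t+1}). \]
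Player $i\in I_t$ receives $\varphi_i(x_t,s_i,r_t)$, where $\varphi_i(x,s,r)=u_i(x,s(x),r)$.

As in Bayesian open games \cite{bhz}, we let the initial state be drawn from a \emph{prior} $\pi$, and we let the players randomise.
A \emph{mixed profile} $\sigma$ consists of independent distributions $\sigma_i$ on the sets $\Sigma_i$.
Write $U_i(\tau;\sigma)$ for the expected utility of $i$ when she uses $\tau$ and the others follow $\sigma$.
Her \emph{regret} is $\max_sU_i(s;\sigma)-U_i(\sigma_i;\sigma)$, and $\sigma$ is an \emph{$\eps$-equilibrium} if every regret is at most $\eps$.
Chance moves need no separate treatment, since their results can be drawn at the start and carried in the state.

\begin{definition}
An \emph{$\eps$-solution list} for $(\G,\pi)$ is a set of mixed profiles that contains, for every continuation $k$, an $\eps$-equilibrium in the context $(\pi,k)$.
\end{definition}

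\begin{theorem}\label{thm:list}
For $0<\eps\leq1/2$, every staged open game with a prior has an $\eps$-solution list of size at most
\begin{equation}\label{eq:bound}
\exp\big(O(w\,d^4\,\eps^{-4}\log^5(N/\eps))\big).
\end{equation}
The list does not depend on the functions $g_t$.
\end{theorem}

We say that a game and its context are \emph{given by circuits} if the types are sets of all bit strings of given lengths, and the input contains a circuit for each pure strategy, for each of $f_t$, $g_t$, $u_i$ and $k$, and for sampling $\pi$.

\begin{theorem}\label{thm:algorithm}
There is a randomised algorithm which, for $0<\eps\leq1/2$ and a staged open game and context given by circuits, outputs an $\eps$-equilibrium with probability at least $2/3$.
Its running time is \eqref{eq:bound} times a polynomial in the input size.
\end{theorem}

{\em Relationship with Aggregative Games:}
In a single stage with trivial state, $g$ plays the role of an aggregator.
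The algorithms of \cite{km,ckrw} require each player to have a small influence on the aggregate, and their error grows with that influence.
Here $g$ can be a parity or a hash function.
With two or more stages there is no longer a small aggregate at all: even with trivial coutility, each player of the second stage can be paid according to a different function of all the moves of the first.

{\em Relationship with Treewidth:}
Graphical games with bounded degree, boundedly many moves and logarithmic treewidth have a polynomial time approximation scheme \cite[Theorem 4.3]{dp}.
The analogous open games are those in which all types have polynomial size.
Theorem \ref{thm:hard} shows that the analogous statement fails unless PPAD has polynomial time algorithms.
The known hardness of polymatrix games on trees \cite{dfs} is of a different kind, since it concerns exact equilibria.

\section{Examples of staged open games}\label{sec:examples}

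The last example of \cite{ghwz} is a supplier followed by two competing manufacturers.
Consider instead a supply chain with $d$ tiers and any number of firms in each.
The state records a random shock and all upstream decisions, and the costs of a firm depend on it arbitrarily.
Each tier sells $q$ goods.
Their prices lie on a grid with $m$ points, and are set by an arbitrary rule from the decisions of the tier, the state and the prices in the next tier.
The coutility is the vector of prices, so $w\leq\lceil q\log_2m\rceil$ however many firms there are.

A firm with $a$ moves and $b$ possible observations has $a^b$ pure strategies.
Only $\log N$ appears in \eqref{eq:bound}, so the algorithm remains quasi-polynomial if firms have polynomially many moves and polylogarithmically many possible observations.
The observations of different firms can be correlated in any way.

A two-player game in normal form is a single stage whose coutility is the pair of payoffs.
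Rounding the payoffs gives $w=O(\log(1/\eps))$.
Under the exponential time hypothesis for PPAD, this case already needs time $N^{\log^{1-o(1)}N}$ for some constant $\eps$ \cite[Theorem 1.2]{rubinstein}.
We should therefore not expect a polynomial bound even for constant $w$ and $d$.

In the same way, any simultaneous game is a single stage with trivial states whose coutility is the vector of all payoffs.
Here $w$ grows with the number of players.
For players with two moves and payoffs given by circuits, finding an $\eps$-equilibrium is PPAD-hard for some constant $\eps$ \cite[Corollary 1.8]{rubinstein}.

\section{Relays}\label{sec:relays}

In this section we fix finite sets $\Omega$ of \emph{scenarios} and $H$ of \emph{hints}, a function $A:\Omega\times H\to[0,1]^J$ with $|J|\leq N$, and numbers $\alpha,\beta>0$.
In the application a scenario describes the past, and $A$ lists the payoffs of all strategies in one stage.
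We will know the distribution of the scenario very accurately, but not how the hint depends on it.

For $\lambda\in\RR^J$, let $p_\lambda(\eta\mid\omega)$ be the distribution on hints proportional to $\exp\langle\lambda,A(\omega,\eta)\rangle$.
For a distribution $\nu$ on $\Omega$, put
\[ m_\nu(\lambda)=\sum_{\omega,\eta}\nu(\omega)\,p_\lambda(\eta\mid\omega)\,A(\omega,\eta). \]
Note that $\|m_\nu(\lambda)-m_{\nu'}(\lambda)\|$ is at most the distance between $\nu$ and $\nu'$.

For $z\in\RR^J$, let $(\mu^+,\mu^-)=\sm(\beta z,-\beta z)$, a distribution on $2|J|$ points, and put $\Lambda(z)=\alpha(\mu^+-\mu^-)$.
From \eqref{eq:sm1} and \eqref{eq:sm2} we obtain
\begin{align}
\langle\Lambda(z),z\rangle&\geq\alpha\big(\|z\|-\ln(2N)/\beta\big),\label{eq:L1}\\
\langle\Lambda(z)-\Lambda(z'),z-z'\rangle&\geq\|\Lambda(z)-\Lambda(z')\|_1^2/(\alpha\beta).\label{eq:L2}
\end{align}

\begin{definition}
A vector $c'$ is a \emph{$\nu$-relay} of $c\in\RR^J$, with \emph{parameter} $\lambda$, if $\lambda=\Lambda(c-c')$ and $c'=m_\nu(\lambda)$.
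\end{definition}

A relay tries to reproduce the forecast $c$ using hints that are as random as possible.
Every $c$ has one.
Indeed, write $\lambda=\alpha(\mu^+-\mu^-)$ and minimise
\begin{equation}\label{eq:convex}
\frac1\alpha\Big(\E_{\omega\sim\nu}\ln\sum_\eta e^{\langle\lambda,A(\omega,\eta)\rangle}-\langle\lambda,c\rangle\Big)-\frac{\Ent(\mu)}\beta
\end{equation}
over distributions $\mu=(\mu^+,\mu^-)$.
This function is strongly convex, and its minimiser is interior.
The first order condition is $\mu=\sm(\beta z,-\beta z)$ with $z=c-m_\nu(\lambda)$, as required.
We denote the resulting parameter by $\lambda_\nu(c)$.

The first lemma says that a long chain of relays is accurate.

\begin{lemma}\label{lem:accuracy}
Let $c_0=\E A(\omega,\eta)$ for some joint distribution in which $\omega$ has law $\nu$.
If $c_{j+1}$ is a $\nu$-relay of $c_j$ for $0\leq j<K$, then
\[ \|c_K-c_0\|\leq\frac{\ln|H|}\alpha+\frac{K\ln(2N)}\beta . \]
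\end{lemma}

\begin{IEEEproof}
Each $c_j$ is the mean of $A$ under a joint distribution with marginal $\nu$.
Let $e_j\in[0,\ln|H|]$ be the conditional entropy of the hint given the scenario under that distribution.
Let $\lambda=\Lambda(c_j-c_{j+1})$.
The maximising property of the soft maximum, applied in each scenario, gives
\[ \langle\lambda,c_j\rangle+e_j\leq\langle\lambda,c_{j+1}\rangle+e_{j+1}. \]
By \eqref{eq:L1}, $\|c_j-c_{j+1}\|\leq(e_{j+1}-e_j)/\alpha+\ln(2N)/\beta$.
Now sum over $j$.
\end{IEEEproof}

The second says that if we know a forecast to within $\rho$, then a short message locates its relay to within less than $\rho/2$.
The length of the message does not depend on $\rho$, or on the number of scenarios.

\begin{lemma}\label{lem:compression}
Let $c'$ be a $\nu$-relay of $c$ with parameter $\lambda$.
Let $\hat\nu$ be a distribution on $\Omega$, let $\hat c\in\RR^J$, and suppose that
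\[ \|c-\hat c\|\leq\rho,\qquad\|m_\nu(\lambda)-m_{\hat\nu}(\lambda)\|\leq\rho/8 \]
for some $\rho>0$.
Then there is $v\in\ZZ^J$ with $\|v\|_1\leq8\alpha\beta$ and
\[ \big\|c'-m_{\hat\nu}\big(\lambda_{\hat\nu}(\hat c)+\rho v\big)\big\|\leq3\rho/8 . \]
\end{lemma}

\begin{IEEEproof}
Write $m=m_{\hat\nu}$ and $\hat\lambda=\lambda_{\hat\nu}(\hat c)$.
For $\theta,\theta'\in\RR^J$ let $Q(\theta,\theta')$ be the average over $\omega\sim\hat\nu$ of $\KL(p_\theta(\cdot\mid\omega)\,\|\,p_{\theta'}(\cdot\mid\omega))$.

We first bound $Q(\lambda,\hat\lambda)$.
Put $z=c-c'$ and $\hat z=\hat c-m(\hat\lambda)$, so that $\lambda=\Lambda(z)$ and $\hat\lambda=\Lambda(\hat z)$.
Then
\[ m(\lambda)-m(\hat\lambda)=e-(z-\hat z), \]
where $e=(c-\hat c)+(m(\lambda)-m_\nu(\lambda))$ has norm at most $2\rho$.
With $a=\|\lambda-\hat\lambda\|_1$, inequality \eqref{eq:L2} gives
\begin{align*}
Q(\lambda,\hat\lambda)+Q(\hat\lambda,\lambda)&=\langle\lambda-\hat\lambda,m(\lambda)-m(\hat\lambda)\rangle\\
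&\leq2\rho a-a^2/(\alpha\beta)\leq\alpha\beta\rho^2 .
\end{align*}

Now start from $\theta=\hat\lambda$.
As long as some coordinate $j$ has $|m(\lambda)_j-m(\theta)_j|>\rho/4$, add $u=\pm\rho$ to $\theta_j$, with the sign of this difference.
By Hoeffding's lemma, the resulting change in $Q(\lambda,\theta)$ is
\begin{align*}
&-u\,m(\lambda)_j+\E_{\omega\sim\hat\nu}\ln\sum_\eta p_\theta(\eta\mid\omega)e^{uA(\omega,\eta)_j}\\
&\qquad\leq-u\big(m(\lambda)_j-m(\theta)_j\big)+\rho^2/8<-\rho^2/8 .
\end{align*}
Since $Q\geq0$, the process stops after at most $8\alpha\beta$ steps.
At that point $\theta=\hat\lambda+\rho v$, and $m(\theta)$ is within $\rho/4$ of $m(\lambda)$, which is within $\rho/8$ of $c'$.
\end{IEEEproof}

\section{Equilibria with few pivotal players}\label{sec:pivotal}

Fix a staged open game, a context $(\pi,k)$ and $0<\eps\leq1/2$.
We construct an approximate equilibrium in which most players behave as price takers: they respond to a forecast and ignore their own effect on the coutility.
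The forecast reaches them through a chain of relays.

We use the following parameters:
\begin{align*}
\gamma&=\ln(2N)/\eps, & \kappa&=\lceil\log_2(8N\gamma/\eps)\rceil,\\
D&=\lceil wd/\eps^2\rceil, & K_t&=(d+1-t)\kappa,\\
\alpha&=\big(w+2D\ln(N+1)\big)/\eps, & \beta&=K_1\gamma .
\end{align*}
Let $J_t$ be the set of pairs $(i,s)$ with $i\in I_t$ and $s\in\Sigma_i$.

\begin{definition}
A \emph{configuration} consists of:
\begin{itemize}
\item \emph{Forecasts} $c_{t,j}\in[0,1]^{J_t}$, for $1\leq t\leq d$ and $1\leq j\leq K_t$
\item For each player an \emph{override}, which is a nonnegative vector $o_i\in\RR^{\Sigma_i}$ of total mass $|o_i|\leq1$
\end{itemize}
The \emph{default} of $i\in I_t$ is $b_i=\sm(\gamma\,c_{t,K_t}(i,\cdot))$, and her mixed strategy is $\sigma_i=(1-|o_i|)b_i+o_i$.
\end{definition}

We think of $\sigma$ as being played as follows.
Each player draws a default strategy from $b_i$.
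Independently, she receives the \emph{instruction} $s$ with probability $o_i(s)$, and no instruction with the remaining probability.
She follows the instruction if there is one, and the default otherwise.

We apply Section \ref{sec:relays} to stage $t$ with these data:
\begin{itemize}
\item A scenario consists of the initial state and the default strategies drawn in stages before $t$. Its law is denoted by $\nu_t$.
\item A hint consists of instructions for at most $2D$ players of earlier stages, together with a value $r\in R_t$.
\item $A(\omega,\eta)_{i,s}=\varphi_i(x,s,r)$, where $x\in X_t$ is the state reached from $\omega$ under the instructions in $\eta$.
\end{itemize}
There are at most $(N+1)^{2D}2^w$ hints, so $\ln|H|\leq\eps\alpha$.

The \emph{true hint} consists of the instructions actually received in earlier stages and the actual coutility $r_t$.
If more than $2D$ instructions were received, it records none of them.
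Let $c_{t,0}$ be the expected value of $A$ at the scenario and the true hint.
This is a continuous function of the configuration.

\begin{proposition}\label{prop:fixed}
There is a configuration in which
\begin{enumerate}
\item $c_{t,j+1}$ is a $\nu_t$-relay of $c_{t,j}$ for all $t$ and $0\leq j<K_t$
\item $\sigma$ is a $15\eps$-equilibrium
\item $\sum_i|o_i|\leq D$
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
For any configuration, put $\delta=14\eps$ and
\[ \tau_i=\sm(\gamma\,U_i(\cdot\,;\sigma)),\qquad\Delta_i=U_i(\tau_i;\sigma)-U_i(b_i;\sigma). \]
The configurations form a compact convex set, on which
\begin{align*}
c_{t,j+1}&\longmapsto m_{\nu_t}\big(\Lambda(c_{t,j}-c_{t,j+1})\big)\\
o_i&\longmapsto\big(1-\delta/\max(\delta,\Delta_i)\big)\,\tau_i
\end{align*}
is a continuous self-map.
Take a Brouwer fixed point.
It satisfies (1).
By \eqref{eq:sm1}, the regret of $i$ is at most $\eps+(1-|o_i|)\Delta_i\leq\eps+\delta$, which gives (2).

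For (3) we show by induction on $t$ that $\sum_{i\in I_t}|o_i|\leq w/\eps^2$.
Define
\[ V(i,s)=\E\,\varphi_i(x_t,s,r_t), \]
where $(x_t,r_t)$ is generated by $\sigma$.
This is what $s$ would earn if it had no effect on the coutility.
By induction, the number of instructions before stage $t$ has mean at most $D$, and hence variance at most $D$.
It therefore exceeds $2D$ with probability at most $1/D\leq\eps$, so $\|c_{t,0}-V\|\leq\eps$.
Lemma \ref{lem:accuracy} gives $\|c_{t,K_t}-V\|\leq3\eps$, and then \eqref{eq:sm1} gives
\begin{equation}\label{eq:taker}
\langle\tau_i-b_i,V(i,\cdot)\rangle\leq7\eps\qquad(i\in I_t).
\end{equation}

Let $W=(x_t,r_t)$, and let $s_i$ be the pure strategy that $i$ actually uses.
Fix $i\in I_t$ with $p=|o_i|>0$.
Then $\Delta_i>\delta$, $1-p=\delta/\Delta_i$ and $\sigma_i=p\tau_i+(1-p)b_i$.
Let $\theta_s$ be the distance between the law of $W$ given $s_i=s$ and the law of $W$.
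We have $|U_i(s;\sigma)-V(i,s)|\leq\theta_s$, so \eqref{eq:taker} implies
\[ \langle\tau_i,\theta\rangle+\langle b_i,\theta\rangle\geq\Delta_i-7\eps\geq\Delta_i/2 . \]
By the inequalities of Pinsker, Jensen and Cauchy--Schwarz,
\begin{align*}
\MI(s_i;W)&\geq2\sum_s\sigma_i(s)\theta_s^2\\
&\geq2p\langle\tau_i,\theta\rangle^2+2(1-p)\langle b_i,\theta\rangle^2\\
&\geq2p(1-p)(\Delta_i/2)^2=p\,\delta\Delta_i/2\geq p\,\eps^2 .
\end{align*}
The strategies $s_i$ for $i\in I_t$ and the state $x_t$ are mutually independent.
Consequently
\begin{align*}
\sum_{i\in I_t}\MI(s_i;W)&\leq\MI\big((s_i)_{i\in I_t};W\big)\\
&=\MI\big((s_i)_{i\in I_t};r_t\mid x_t\big)\leq\ln|R_t|\leq w,
\end{align*}
which completes the induction.
\end{IEEEproof}

The last display is where the two directions of the diagram behave differently.
However large the state is, it carries no information about the strategies drawn in the current stage.

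\section{Solution lists}\label{sec:lists}

We now show that the defaults of Proposition \ref{prop:fixed} can be recovered from a short message, by someone who knows neither the continuation nor the functions $g_t$.

\begin{definition}
An \emph{advice} is a family of vectors $v_{t,j}\in\ZZ^{J_t}$ with $\|v_{t,j}\|_1\leq8\alpha\beta$, for $1\leq t\leq d$ and $0\leq j<K_t$.
It is \emph{decoded} to defaults $\hat b_i$ by the following steps, for $t=1,\ldots,d$:
\begin{itemize}
\item Let $\hat\nu_t$ be the product of $\pi$ and the $\hat b_i$ of earlier stages
\item Put $\hat c_{t,0}=0$ and $\hat c_{t,j+1}=m_{\hat\nu_t}\big(\lambda_{\hat\nu_t}(\hat c_{t,j})+2^{-j}v_{t,j}\big)$
\item Put $\hat b_i=\sm(\gamma\,\hat c_{t,K_t}(i,\cdot))$ for $i\in I_t$
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:decode}
For a configuration as in Proposition \ref{prop:fixed}, some advice makes the distance between $\prod_ib_i$ and $\prod_i\hat b_i$ at most $\eps$.
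\end{lemma}

\begin{IEEEproof}
We choose the advice so that $\|c_{t,j}-\hat c_{t,j}\|\leq2^{-j}$ for all $t$ and $j$.
Suppose this has been done for the stages before $t$.
Each of their players has $\|b_i-\hat b_i\|_1\leq\gamma2^{-K_t-\kappa}$.
Distances add up under products, so the distance between $\nu_t$ and $\hat\nu_t$ is at most
\begin{equation}\label{eq:model}
\tfrac12N\gamma\,2^{-K_t-\kappa}\leq\eps\,2^{-K_t}/16 .
\end{equation}
The required bound is trivial for $j=0$.
For $j<K_t$ and $\rho=2^{-j}$ we have $\rho/8\geq2^{-K_t}/4$.
Hence Lemma \ref{lem:compression} supplies $v_{t,j}$ with $\|c_{t,j+1}-\hat c_{t,j+1}\|\leq3\rho/8\leq2^{-j-1}$.
Finally, the calculation \eqref{eq:model} with $t=d+1$ and $K_{d+1}=0$ gives the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:list}]
Let $T=\lceil\ln(16N)/\eps^2\rceil$.
The list consists of all profiles $(1-|\hat o_i|)\hat b_i+\hat o_i$, where $\hat b$ is decoded from an advice, and $\hat o$ is a family of overrides with entries in $\ZZ/T$ and total mass at most $2D$.
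Neither $k$ nor any $g_t$ is used to define it.

Given a continuation, take the configuration of Proposition \ref{prop:fixed} and the advice of Lemma \ref{lem:decode}.
Replacing $b$ by $\hat b$ changes each expected utility by at most $\eps$, so $(\hat b,o)$ defines a $17\eps$-equilibrium.

It remains to round the overrides, which we do by sampling as in \cite{bbp}.
For each player draw $T$ independent copies of her instruction, counting `no instruction' as a value, and let $\hat o_i$ record the empirical frequencies.
Each of the at most $2N$ quantities $U_i(s;\sigma)$ and $U_i(\sigma_i;\sigma)$ is the mean of a $[0,1]$-valued function of the instructions.
Its value at $\hat o$ is the average of that function over all ways of choosing one copy per player.
Group these choices into the orbits of the cyclic shift that advances all the players' indices together.
The average over an orbit is an average of $T$ independent variables with the correct mean.
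By convexity, Hoeffding's bound on its moment generating function also holds for the overall average \cite[Section 5]{hoeffding}.
Each quantity therefore moves by more than $\eps$ with probability at most $2e^{-2T\eps^2}$, and these probabilities sum to less than $1/2$.
By Markov's inequality, $\sum_i|\hat o_i|\leq2D$ with probability at least $1/2$.
So the list contains a $19\eps$-equilibrium.

The size of the list is at most
\[ (2N+1)^{8\alpha\beta dK_1}\,(N+1)^{2DT}. \]
With $\ell=\log(N/\eps)$ we have $K_1=O(d\ell)$, $\alpha=O(wd\ell/\eps^3)$, $\beta=O(d\ell^2/\eps)$ and $DT=O(wd\ell/\eps^4)$.
This gives \eqref{eq:bound}, and it remains only to rescale $\eps$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:algorithm}]
We enumerate the advices as a tree, one stage at a time.
The only obstacle is that $\hat\nu_t$ has too many scenarios.
On entering stage $t$ at any node, we replace it by the empirical distribution of $O(4^{K_1}\log(2NdK_1))=\exp(O(d\ell))$ fresh samples.
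We then tabulate $A$ on these samples and all hints, by simulation.

The function \eqref{eq:convex} is now explicit and $1/\beta$-strongly convex.
So the ellipsoid method \cite{gls} computes $\lambda_{\hat\nu_t}(\hat c)$ in time polynomial in the size of the table and the number of digits required.
The map $m_{\hat\nu_t}$ is $1$-Lipschitz from $\|\cdot\|_1$ to $\|\cdot\|$, since its partial derivatives are averages of covariances.
We can therefore compute each $\hat c_{t,j+1}$ to within $2^{-j}/8$, an error which is absorbed by the gap between $3\rho/8$ and $\rho/2$.
We round each $\hat b_i$ to a rational distribution finely enough that the bound \eqref{eq:model} at most doubles.

Fix the configuration of Proposition \ref{prop:fixed} before any samples are drawn.
In stage $t$, Lemma \ref{lem:compression} requires the empirical mean to be accurate only at the $K_t$ parameters of this configuration.
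At the node reached by the advice chosen so far, Hoeffding's inequality makes all these sampling errors at most $2^{-K_t}/8$, with probability at least $1-1/(10d)$.
The total error is then at most $2^{-K_t}/4$, and the proof of Lemma \ref{lem:decode} goes through.
So with probability at least $9/10$ the computed list contains a $19\eps$-equilibrium.

Finally, we estimate every regret of every candidate to within $\eps$ by simulation, with total failure probability $1/10$.
We output a candidate whose estimated regrets are at most $20\eps$, and rescale $\eps$.
\end{IEEEproof}

\section{Deep games}\label{sec:deep}

Both lower bounds come from one construction, in which successive stages turn an expected coutility into a number with many digits.

Let $Z_0:[0,1]\to[0,1]$ be $0$ on $[0,0.47]$, $1$ on $[0.53,1]$, and linear in between.
Let $Z$ be $0$ on $[0,\frac17]\cup[\frac47,\frac57]$, $1$ on $[\frac27,\frac37]\cup[\frac67,1]$, and linear in between.
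The \emph{code} of $z\in[0,1]$ is $0$ if $z<\frac5{14}$, is $2$ if $z\geq\frac9{14}$, and is $1$ otherwise.

\begin{definition}
A \emph{dial} of length $m$ consists of groups $0,\ldots,m$ of $L$ players each, in consecutive stages.
The players observe nothing and choose from $\{0,1\}$.
The \emph{reading} $z_j$ is the fraction of group $j$ that chooses $1$.
The $l$th player of a group receives $l/L$ for choosing $0$.
For choosing $1$ she receives
\begin{itemize}
\item In group $0$, a $[0,1]$-valued function of the coutility, called the \emph{driver}
\item In group $1$, the value $Z_0(z_0)$
\item In group $j\geq2$, the value $Z(z_{j-1})$
\end{itemize}
The \emph{position} of the dial is the integer in $[0,3^m)$ whose reflected ternary Gray code is the sequence of codes of $z_1,\ldots,z_m$.
That is, a code $e$ gives the next ternary digit $e$ if an even number of $1$s precede it, and $2-e$ otherwise.
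The \emph{nominal position} of a mixed profile is computed in the same way from the expected readings.
\end{definition}

\begin{lemma}\label{lem:dial}
There are a constant $\eps_0>0$ and a choice of $L=O(\log(2m))$ with the following property.
Suppose the driver is unaffected by the moves of group $0$.
Then in every $\eps_0$-equilibrium there is an event of probability at least $0.999$ on which
\begin{itemize}
\item The position lies in a fixed set of two consecutive integers that contains the nominal position
\item The position is $0$ if the driver has mean at most $0.45$, and $3^m-1$ if it has mean at least $0.55$
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $\bar z_j=\E z_j$, and let $a_j$ be the expected reward for choosing $1$ in group $j$.
A player with $|l/L-a_j|\geq\sqrt{\eps_0}$ takes her worse move with probability at most $\sqrt{\eps_0}$.
Hence $|\bar z_j-a_j|\leq2\sqrt{\eps_0}+1/L$.
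Each reading has variance at most $1/(4L)$, and $Z_0$ and $Z$ are $17$-Lipschitz.
Put $\theta=1/50$.
For $\eps_0=10^{-5}$ and large enough $L$, it follows that $\bar z_0$, $\bar z_1$ and $\bar z_j$ ($j\geq2$) are within $\theta$ of $a_0$, $Z_0(\bar z_0)$ and $Z(\bar z_{j-1})$ respectively.
Our event is that $|z_j-\bar z_j|\leq\theta$ for all $j$.
It has the required probability by Hoeffding's inequality.

If $\bar z_j\leq\theta$ for some $j\geq1$ then the same holds for all later groups, and their codes are all $0$.
Similarly, if $\bar z_j\geq1-\theta$ then the codes from $j$ onwards are all $2$.
Taking $j=1$ proves the second claim.

For the first, consider two sequences within $\theta$ of $(\bar z_j)$, and the first $j\geq1$ at which their codes differ.
Either $\bar z_j$ is within $\theta$ of $\frac5{14}$, the two codes are $0$ and $1$, and all later codes are $2$; or it is within $\theta$ of $\frac9{14}$, the two codes are $1$ and $2$, and all later codes are $0$.
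In both cases the two positions are consecutive.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
For all $w\geq1$ and $d\geq3$ there is a staged open game with coutility width $w$, depth $d$, a single initial state and $N=O(wd\log d)$, for which every $\eps_0$-solution list has at least $3^{w(d-2)}$ entries.
\end{theorem}

\begin{IEEEproof}
Place $w$ dials of length $d-1$ side by side.
The state records all moves, the coutility $r\in\{0,1\}^w$ is passed back unchanged, and dial $e$ has driver $r_e$.
For $a\in\{1,\ldots,3^{d-1}-1\}^w$, consider the continuation that sets $r_e=1$ exactly when the position of dial $e$ is less than $a_e$.

Take an $\eps_0$-equilibrium and apply Lemma \ref{lem:dial} to dial $e$.
If its nominal position were at most $a_e-2$, then $r_e=1$ on the event of the lemma.
The position would then be $3^{d-1}-1\geq a_e$ on that event, a contradiction.
Likewise the nominal position cannot exceed $a_e$.
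So it is $a_e-1$ or $a_e$, and one profile serves at most $2^w$ of these continuations.
The list therefore has at least $((3^{d-1}-1)/2)^w\geq3^{w(d-2)}$ entries.
\end{IEEEproof}

That proof uses a large state.
Depth causes hardness even when the diagram is narrow in both directions.

\begin{theorem}\label{thm:hard}
Finding an $\eps_0$-equilibrium of a staged open game in a given context is PPAD-hard.
This holds even if every $R_t$ has three elements, every $X_t$ has size polynomial in $N$, each stage has $O(\log N)$ players with two moves and no observations, and all functions are given as tables.
\end{theorem}

\begin{IEEEproof}
We reduce from the PPAD-complete problem \textsc{End of the Line} \cite{dgp}.
Its input is a pair of circuits $S,P$ on $\{0,1\}^n$ with $P(0)=0\neq S(0)$.
A solution is a string $u$ with $P(S(u))\neq u$, or with $S(P(u))\neq u\neq0$.
We turn this into a colouring of a grid in which a colour can be computed in one pass with logarithmic memory.

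\emph{The graph.}
Write each circuit as a program on a tape of $q$ cells.
The first $n$ cells hold the input and the last $n$ the output.
Each cell after the input is either a copy of an earlier cell or the NAND of the two preceding cells.
Let $[S,u]$ and $[P,u]$ be the completed tapes on input $u$, and define pairs of tapes
\[ W^+(u)=([S,u],[P,S(u)]),\qquad W^-(u)=([S,P(u)],[P,u]). \]
Then $W^+(u)=W^-(v)$ if and only if $S(u)=v$ and $P(v)=u$.
For $n\leq j\leq2q$, let $W^\pm_j(u)$ keep the first $j$ cells of $W^\pm(u)$ and set the others to zero.
Here the cells are counted starting with the $S$-tape for the sign $+$, and with the $P$-tape for the sign $-$.

The vertices are the triples $(\pm,j,W^\pm_j(u))$.
For each $u$ we join them into a path, in the order
\[ (-,2q)\to\cdots\to(-,n)\to(+,n)\to\cdots\to(+,2q). \]
We add an edge $(+,2q,W)\to(-,2q,W)$ whenever both ends are vertices.
Encode a vertex as a binary word, consisting of a nonzero header for $(\pm,j)$ followed by the two tapes interleaved.
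Read this word as a ternary numeral, so that vertices become integers in $[0,M-1)$ for a power $M$ of $3$.
Add an edge from $0$ to $x^*=(-,2q,W^-(0))$, and let the other integers in $[0,M)$ be isolated.
All indegrees and outdegrees are at most $1$.
Any vertex other than $0$ at which they differ displays a solution on its tapes.
Let $S'(y)$ and $P'(y)$ be the successor and predecessor of $y$, or $y$ itself if there is none.

\emph{The colouring.}
Divide $[0,M]^2$ into unit squares, called blocks, indexed by their lower left corners $(x,y)$.
Using $1[\cdot]$ for indicators, let the flows out of block $(x,y)$ through its right and top sides be
\[ 1[y\leq x]-1[S'(y)\leq x]\quad\text{and}\quad1[P'(x)\leq y]-1[x\leq y]. \]
No flow crosses the outer boundary.
The net outflow of the block is $1[P'(x)=y]-1[S'(y)=x]$.
This is zero if $x\neq y$, and is the outdegree minus the indegree of $x$ if $x=y$.

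Define a map $F$ from the sides of the blocks to the circle $\RR/3\ZZ$.
It equals $1/2$ at the corners, and along each side of a block, taken anticlockwise, it increases linearly by three times the inflow.
We make one exception: $F$ rises from $1/2$ to $2$ on the way from $(0,1)$ to $(0,0)$, and from $2$ to $7/2$ on the way to $(1,0)$.
This cancels the source at $0$.
Call a block \emph{singular} if $F$ has nonzero degree on its boundary.
Every singular block gives a solution.

Extend $F$ continuously over each nonsingular block and arbitrarily over the others, using one fixed extension for each of the finitely many boundary patterns.
Choose a constant $B$, a power of $3$, so that $F$ maps each square of side $1/B$ in a nonsingular block into an arc shorter than $1/2$.
Give the point $p\in\{0,\ldots,BM-1\}^2$ the colour $1$ if $p_1=0$, the colour $2$ if $p_2=0<p_1$, and otherwise the colour $\lfloor F(p/B)\rfloor\in\{0,1,2\}$.

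The blocks on the outer boundary are nonsingular.
Since $F=1/2$ on the top and right edges, the remaining boundary points have colour $0$.
Next, a unit square of the grid that shows all three colours lies in a singular block.
Away from the left and bottom edges this holds because a short arc meets at most two colours.
On the left edge $F\in[1/2,2]$, so the arc cannot meet both $0$ and $2$.
On the bottom edge $F\in[2,7/2]$, so it cannot meet both $0$ and $1$.
At the origin it does not meet colour $0$ at all.

\emph{Computing a colour in one pass.}
Suppose the ternary digits of $p_1$ and $p_2$ arrive in parallel, most significant first.
All but the last $\log_3B$ of them spell the block $(x,y)$.
The colour is determined by these last digits, by whether $x$ and $y$ vanish, and by the comparisons of $x$ with $y$, of $x$ with $S'(y)$, and of $P'(x)$ with $y$.

We store the two headers, which have $O(\log q)$ bits.
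An edge between encoded vertices changes the header in a known way, and apart from that it at most rewrites one known cell or exchanges the two interleaved tapes.
So, given the header, $S'(y)$ is one of a constant number of candidates, including $y$ and $x^*$, whose digits can be generated as those of $y$ arrive.
We compare all of them with $x$.
To select the right one at the end, we need the contents of at most two known cells, whether $y=0$, and whether at most two words are vertices.
The same applies to $P'(x)$, with a test for $x=x^*$.

A word is a vertex if it is binary, has a valid header, and satisfies the zero, NAND and copy conditions prescribed by the header.
All but the last can be checked with a sliding window.
For the copy conditions, let $a_1,\ldots,a_h$ with $h\leq2q$ be the differences between cells that ought to be equal.
We test whether $\sum_la_l\zeta^l=0$, for a random element $\zeta$ of a prime field of size between $1000q$ and $2000q$.
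This sum is linear in the cells, so it can be accumulated in one pass.
The four tests together err with probability at most $0.008$.
In all we use $O(\log q)$ bits of memory.

\emph{The game.}
Place two dials side by side, with positions $p_1,p_2\in[0,BM)$.
The prior chooses $\zeta$.
The state holds $\zeta$, the two latest readings, two parity bits for decoding the Gray codes, and the memory of the above computation.
The continuation returns the computed colour $r$, which every stage passes back unchanged.
Dial $e\in\{1,2\}$ has driver $(1+1[r=e]-1[r=0])/2$.
All the tables have polynomial size and can be written in polynomial time.

Take an $\eps_0$-equilibrium, and let $\xi_c$ be the probability that $r=c$.
With probability at least $0.99$, the events of Lemma \ref{lem:dial} hold for both dials and $r$ is the true colour of $p$.
Call this the good event.
If $\xi_e-\xi_0\leq-0.1$, then $p_e=0$ on the good event, so $\xi_0\leq0.01$, which is impossible.
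If $\xi_e-\xi_0\geq0.1$, then $p_e=BM-1$ on the good event, so $\xi_e\leq0.01$, which is also impossible.
Hence $|\xi_e-\xi_0|<0.1$ for both dials, and every $\xi_c$ exceeds $1/6$.

All three colours therefore occur on the good event.
On that event $p$ stays in one unit square, which has the pair of nominal positions as a corner.
This square lies in a singular block, from which we read off a solution.
\end{IEEEproof}

We can now say which of our three measures have to be small.

\begin{corollary}
Fix a sufficiently small constant $\eps>0$, and choose a subset of the three measures depth, coutility width and state width.
Consider staged open games and contexts, given by circuits, in which the chosen measures are $O(\log n)$, where $n$ is the input size.
If the subset contains both depth and coutility width, an $\eps$-equilibrium can be found in randomised quasi-polynomial time.
For every other subset the problem is PPAD-hard.
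\end{corollary}

\begin{IEEEproof}
The first claim is a case of Theorem \ref{thm:algorithm}.
If depth is omitted, use Theorem \ref{thm:hard}.
If coutility width is omitted, use the last example of Section \ref{sec:examples}.
\end{IEEEproof}

\section{Conclusions and future work}\label{sec:conclusion}

Coutility was introduced in \cite{ghwz} so that games could be composed.
We have seen that it also governs the cost of solving them.
In a staged open game, adding players to a stage affects the exponent of the running time only polylogarithmically, and enlarging the state does not affect it at all.
The coutility and the number of sequential compositions both have to be paid for.
Several questions remain.

First, the logarithm of the size of the best solution list lies, in the worst case, between $wd$ and $wd^4$, up to factors polynomial in $\log N$ and $1/\eps$.
We do not know the correct power of $d$.
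Our exponents are far too large for exhaustive search to be practical, and it would be useful to know whether the advice can be searched more intelligently.

Secondly, each of our players acts in a single stage, and our equilibria bound her regret in expectation before the game begins.
Players who act in many stages, and refinements such as subgame perfection, are not covered.

Lastly, the decoder extends the list for $\G_{t-1}\circ\cdots\circ\G_1$ by looking only at the stages up to $t$, but it must be told $N$, $w$ and $d$ in advance.
Turning it into a functor, perhaps into a category graded by precision, would bring the algorithm closer still to the algebra of open games.

\end{document}
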